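# The Strength of TSP Inequalities via Subdivided Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Goemans showed that, for nonnegative costs, the comb, clique tree and path inequalities improve the subtour bound for the graphical travelling salesman problem by factors of at most $\frac{10}{9}$, $\frac87$ and $\frac43$, and that these constants are best possible. We derive all three results, including sharpness, from one elementary lemma. On a complete graph, the minimum of each left-hand side over the subtour polyhedron is the length of an associated subdivided graph. The proof needs neither linear programming duality nor the theorem of Boyd and Pulleyblank previously used for sharpness. We also compute the exact strength of the crown and hypohamiltonian inequalities.

## 1 Introduction

Cutting-plane algorithms for the travelling salesman problem (TSP) start from the subtour relaxation and add inequalities from various classes. Goemans [6] proposed to rank these classes by their *strength*, the worst-case factor by which they raise the bound over all nonnegative costs. The measure has since been applied to other TSP inequalities [8] and to mixed integer cuts [1]. His main result is summarized in Table 1, which we prove in full.

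**Table 1:** Strength of classes of inequalities on complete graphs.

| Class | Parameters | With these parameters | In general | Ref. |
|---|---|---|---|---|
| Comb | $t$ teeth | $\frac{3t+1}{3t}$ | $\frac{10}{9}$ | Cor. 4 |
| Clique tree | $h$ handles, $t$ teeth | $\frac{3t+2h-1}{3t+h-1}$ | $\frac87$ | Cor. 4 |
| Clique tree | $h$ handles | $\frac{8h+2}{7h+2}$ | $\frac87$ | Cor. 4 |
| Path | $k$ paths | $\frac{k+1}{k}$ | $\frac43$ | Thm. 5 |
| Crown | $4k$ cells | $\frac{6k(k-1)-1}{6k(k-1)-k}$ | $\frac{11}{10}$ | Thm. 6 |
| Hypohamiltonian | $k$ cells | $\frac{k+1}{k}$ | $\frac{11}{10}$ | Thm. 7 |

The proof in [6] has three steps. Strong duality reduces the problem to single inequalities. A dual solution for each class then bounds its strength. Finally, sharpness is treated separately, and for combs and clique trees it is imported from Boyd and Pulleyblank [4, Theorem 2.2].

Basu et al. [1, Theorem 1.3] gave a direct proof of the first step, and we follow them. Our contribution concerns the other two. Clique tree and path inequalities turn out to have the same underlying structure, a 2-connected graph whose edges are each cut into equal pieces. One lemma evaluates both exactly. It replaces their separate dual solutions, the primal solution for paths, and the appeal to [4].

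Several ingredients are known. Our lower bounds on the subtour value use the standard partition inequalities. Expanded into cuts, they give Goemans' dual solutions, except at teeth meeting several handles. The length of a subdivided graph is a familiar upper bound on the subtour value; see Zhong [10, Lemma 3.1]. Cycles of weight $\frac12$ joined by paths of weight 1 appear in the usual integrality gap examples [2]. The exact formula in Theorem 3 is the one deduced from [4] in [6].

Section 2 fixes notation. Section 3 contains the reduction and the lemma, and Section 4 establishes the table. Sections 5 and 6 comment on the proof and its scope.

## 2 Background material

We work with the complete graph $(V,E)$ and call its vertices *cities*. Let $\delta(S)$ be the set of edges with exactly one end in $S$, and write $x(D)=\sum_{e\in D}x_e$. The *subtour polyhedron* is
$$SP=\{x\in\mathbb R^E_+ : x(\delta(S))\ge2 \text{ for all } \emptyset\ne S\subsetneq V\}.$$
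For $a\ge0$, let $z(a)=\min\{ax:x\in SP\}$. The *strength* of an inequality $ax\ge b$ is $b/z(a)$. Deleting edges can only increase $z(a)$, so our upper bounds on strength hold on every connected graph. All inequalities are taken in the graphical form used in [6].

We use two standard observations.

**Partitions.** Let $\Pi$ be a partition of $V$ into at least two nonempty classes, and let $\delta(\Pi)$ be the set of edges between different classes. Every $x\in SP$ satisfies
$$x(\delta(\Pi))=\tfrac12\sum_{S\in\Pi}x(\delta(S))\ge|\Pi|. \tag{1}$$

**Representatives.** Suppose that $V$ is divided into cells and that $a$ vanishes inside each cell. When bounding $z(a)$ from above, we may assume that each nonempty cell is a single city. Indeed, a feasible point on one representative per cell extends to $V$ at no cost, by putting weight 2 on all edges inside cells.

## 3 Worst-case comparison of relaxations

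We use the conventions $0/0=1$ and $b/0=\infty$ for $b>0$.

**Theorem 1 ([6]; see also [1]).** *Let $\emptyset\ne Q\subseteq P\subseteq\mathbb R^n_+$ be polyhedra, where $Q=\{x:a_ix\ge b_i,\ i=1,\dots,m\}$ with $a_i\ge0$ and $b_i\ge0$. Put $d_i=\min_{x\in P}a_ix$. Then*
$$\inf\{\alpha\ge1:\alpha P\subseteq Q\}=\max_i\frac{b_i}{d_i}=\sup_{c\ge0}\frac{\min_{x\in Q}cx}{\min_{x\in P}cx}.$$

**Proof:** The maximum is at least 1, since some constraint is tight at a boundary point of $Q$. The inclusion $\alpha P\subseteq Q$ says that $\alpha d_i\ge b_i$ for all $i$, which gives the first equality. This inclusion bounds every ratio on the right by $\alpha$, while $c=a_i$ gives a ratio of at least $b_i/d_i$. $\square$

Take $P=SP$ and obtain $Q$ by adding a class of inequalities. The constraints of $SP$ itself have strength at most 1. For each class considered below, the worst-case improvement is therefore the supremum of the strengths of its members. It remains to compute $z(a)$.

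### 3.1 Subdivided graphs

A *skeleton* is a 2-connected graph $F$ obtained from a loopless multigraph by subdividing every edge at least once. We call the original nodes *hubs*, the new nodes *beads*, and the subdivided edges *threads*. Thread $i$ has $m_i\ge1$ beads and $m_i+1$ *links*, each of length $w_i>0$. The length of $F$ is
$$L(F)=\sum_i(m_i+1)w_i.$$

**Lemma 2.** *Place the cities on the nodes of a skeleton $F$, with at least one on every bead. Hubs may be empty. Suppose that $a\ge0$ satisfies the following for all distinct cities $u,v$.*

1. *If $u$ lies on a bead of thread $i$ and $v$ on another node, then $a_{uv}\ge w_i$. If that node is a bead of thread $j\ne i$, then $a_{uv}\ge w_i+w_j$.*
2. *If a path with zero, one or two links joins the nodes of $u$ and $v$, then $a_{uv}$ is at most its length.*

*Then $z(a)=L(F)$.*

**Proof:** Let $\Pi_i$ be the partition of $V$ with one class for each bead of thread $i$ and one class for all other cities. The last class is nonempty because there is another thread. An edge belongs to $\delta(\Pi_i)$ only if its ends lie on different nodes, one of them a bead of thread $i$. Each bead belongs to just one thread, so condition 1 and (1) give, for every $x\in SP$,
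$$ax\ge\sum_i w_i\,x(\delta(\Pi_i))\ge\sum_i w_i(m_i+1)=L(F).$$

For the reverse inequality, we may assume that each occupied node is a single city. Define $x$ by putting weight 1 on every link with both ends occupied. For each empty hub, add weight $\frac12$ along a cycle on its neighbours (an edge traversed twice, if there are only two). By condition 2, this cycle costs at most twice the total length of the links at that hub. Hence $ax\le L(F)$.

To see that $x\in SP$, take any cut of the cities. Since $F$ is 2-connected, one of its cycles contains cities on both sides. Going around this cycle, we change sides at least twice. No two hubs are adjacent, so each change occurs either along a link with both ends occupied or across a single empty hub. In the first case the link contributes 1 to the cut. In the second, the cycle added for that hub meets both sides, and so contributes at least $2\cdot\frac12$. Different changes use different links or hubs, so the cut has weight at least 2. $\square$

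## 4 Strength of TSP inequalities

### 4.1 Clique tree inequalities

A *clique tree* [7] is a family of subsets of $V$, consisting of $h\ge1$ pairwise disjoint *handles* and $t$ pairwise disjoint *teeth*, whose intersection graph is a tree. Every tooth contains a city outside all handles. Every handle meets an odd number of teeth, at least three. A *comb* is a clique tree with $h=1$. The inequality is
$$\sum_{\text{handles }H}x(\delta(H))+\sum_{\text{teeth }T}x(\delta(T))\ge3t+2h-1.$$
A tooth is *pendent* if it meets exactly one handle.

**Theorem 3.** *A clique tree inequality with $h$ handles and $t$ teeth, of which $q$ are not pendent, has strength*
$$\frac{3t+2h-1}{3t+2h-2-q}.$$

**Corollary 4.** *For every possible pair $(h,t)$, the maximum strength is $\frac{3t+2h-1}{3t+h-1}$. For fixed $h$ it is $\frac{8h+2}{7h+2}$, and the supremum over all clique trees is $\frac87$. A comb with $t$ teeth has strength $\frac{3t+1}{3t}$, whose maximum is $\frac{10}9$.*

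**Proof of Theorem 3:** Label each city by the set of handles and teeth containing it. Every label has the form $\emptyset$, $\{H\}$, $\{T\}$ or $\{H,T\}$. The coefficient $a_{uv}$ is the size of the symmetric difference of the labels of $u$ and $v$.

Form $F$ from one thread for each intersecting pair $H,T$, with links of length 1:
$$\begin{array}{ll}
\{H\}-\{H,T\}-\{T\}-\emptyset & \text{if $T$ is pendent},\\
\{H\}-\{H,T\}-\{T\} & \text{otherwise}.
\end{array}$$
The ends of these threads are the hubs. Place each city on its label. By the definition of a clique tree, every bead is occupied.

The graph $F$ is the subdivided intersection tree together with a node $\emptyset$ joined to all its leaves. It is 2-connected: deleting $\emptyset$ leaves a tree, and after deleting any other node, each remaining piece of the tree contains a neighbour of $\emptyset$.

Distinct labels differ in at least one element. Beads of different threads differ in two teeth or in two handles. This gives condition 1 of Lemma 2. Condition 2 holds because each link changes one element of the label.

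The intersection tree has $t+h-1$ edges, and $t-q$ teeth are pendent. Counting links gives
$$z(a)=2(t+h-1)+(t-q)=3t+2h-2-q.\qquad\square$$

**Proof of Corollary 4:** Count the $t+h-1$ edges of the intersection tree at the teeth. This gives $t+h-1\ge t+q$, that is, $q\le h-1$. Counting them at the handles shows that $t$ is odd and $t\ge2h+1$.

For any such $h$ and $t$, the value $q=h-1$ occurs. Arrange the handles in a row, with one tooth shared by each consecutive pair. Add pendent teeth until every handle meets three teeth, and attach the remaining $t-2h-1$ teeth, an even number, to the first handle.

The maximum strength is thus $1+\frac{h}{3t+h-1}$. For fixed $h$ this is largest at $t=2h+1$, where it equals $1+\frac{h}{7h+2}$. The latter increases to $\frac87$ as $h\to\infty$. For combs, take $h=1$ and $q=0$. $\square$

### 4.2 Path inequalities

Let $k\ge3$ be odd, let $n_1,\dots,n_k\ge2$ be integers, and put $w_i=1/(n_i-1)$. Divide $V$ into cells $A$, $Z$ and $B^i_j$ ($1\le i\le k$, $1\le j\le n_i$), of which only $A$ and $Z$ may be empty. Write $B^i_0=A$ and $B^i_{n_i+1}=Z$. The *path inequality* [5] is $ax\ge1+R$, where $R=\sum_i(n_i+1)w_i$. Its coefficients are:

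- $0$ inside a cell, and $1$ between $A$ and $Z$;
- $|j-l|\,w_i$ between $B^i_j$ and $B^i_l$, for $0<|j-l|\le n_i$;
- $w_i+w_g+|(j-1)w_i-(l-1)w_g|$ between $B^i_j$ and $B^g_l$, for $i\ne g$, $1\le j\le n_i$ and $1\le l\le n_g$.

**Theorem 5.** *A path inequality has strength $1+1/R$. The supremum is $\frac{k+1}k$ for fixed $k$, and $\frac43$ over all $k$.*

**Proof:** Let $F$ have hubs $A,Z$ and threads $A-B^i_1-\dots-B^i_{n_i}-Z$ with links of length $w_i$. This graph is 2-connected, and condition 1 of Lemma 2 can be read off the coefficients. Condition 2 holds along a thread by the second formula. It holds across $A$ or $Z$ by the third, since the absolute value vanishes for $(j,l)=(1,1)$ and $(j,l)=(n_i,n_g)$. Thus $z(a)=L(F)=R$.

Finally, $R=\sum_i\frac{n_i+1}{n_i-1}$ exceeds $k$ and tends to $k$ as all the $n_i$ grow. $\square$

### 4.3 Crown inequalities

Let $k\ge2$, and partition $V$ into $4k$ nonempty cells arranged on a cycle. The *crown inequality* [9] is $ax\ge12k(k-1)-2$. Its coefficients are $0$ inside a cell, $2k-2$ between opposite cells, and $4k-6+d$ between cells at cyclic distance $d$, for $1\le d<2k$. The following is Goemans' argument, expressed through (1).

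**Theorem 6.** *A crown inequality has strength $\frac{6k(k-1)-1}{6k(k-1)-k}$. The maximum over $k\ge2$ is $\frac{11}{10}$.*

**Proof:** Let $\Pi$ be the partition into cells, and $\Pi'$ the partition into unions of two opposite cells. Edges of $\delta(\Pi')$ have coefficient at least $4k-5$. Hence, for $x\in SP$,
$$ax\ge(2k-2)\,x(\delta(\Pi))+(2k-3)\,x(\delta(\Pi'))\ge4k(2k-2)+2k(2k-3)=12k^2-14k.$$

Conversely, take one city per cell. Put weight $\frac12$ on the cycle and weight 1 on each edge between opposite cities. The cost is $2k(4k-5)+2k(2k-2)=12k^2-14k$. A cut meeting the cycle at least four times has weight at least 2. Any other cut meets it twice, and its smaller side is an arc of at most $2k$ cities. An edge of weight 1 leaves this arc, so the cut again has weight at least 2.

Thus $z(a)=12k^2-14k$. The resulting ratio is at most $\frac{11}{10}$ exactly when $(k-2)(6k-5)\ge0$, and equality holds at $k=2$. $\square$

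### 4.4 Hypohamiltonian inequalities

A graph $G$ is *hypohamiltonian* if it has no Hamiltonian cycle, but $G-v$ has one for every vertex $v$. Let $G$ be an edge-maximal hypohamiltonian graph whose vertices are $k$ nonempty cells partitioning $V$. The associated inequality [5] is $ax\ge k+1$. Its coefficients are $0$ inside a cell, $1$ between adjacent cells, and $2$ otherwise. For general $k$, only the upper bound in the next theorem is stated in [6].

**Theorem 7.** *A hypohamiltonian inequality on $k$ cells has strength $\frac{k+1}k$. The maximum over the class is $\frac{11}{10}$.*

**Proof:** Applying (1) to the cells gives $z(a)\ge k$. Conversely, take one city per cell. Let $C_v$ be the incidence vector of a Hamiltonian cycle of $G-v$, and put $x=\frac1{k-1}\sum_vC_v$. Then $ax=k$. The cycle $C_v$ crosses a given cut at least twice unless one side is $\{v\}$, and this happens for at most one $v$. Hence $x\in SP$ and $z(a)=k$.

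The last assertion follows, as in [6], from the classical fact that the smallest hypohamiltonian graph has ten vertices (the Petersen graph; Sousselier, see [3]). $\square$

## 5 Interpretation

Lemma 2 gives the denominators of the three main constants a common meaning.

1. The skeleton of a comb with three teeth consists of three threads of three links. Its length is 9, against a right-hand side of 10.
2. In the row of handles from Corollary 4, with $t=2h+1$, each further handle adds 7 links to the skeleton and 8 to the right-hand side.
3. The skeleton of a 3-path inequality has three threads whose lengths tend to 1 as the $n_i$ grow. Its length tends to 3, and the right-hand side tends to 4.

By Theorem 1, adding all the classes of Table 1 at once improves the subtour bound by a factor of at most $\frac43$, for any nonnegative costs.

## 6 Concluding remarks

The only outside fact needed for Table 1 is the order of the smallest hypohamiltonian graph. The upper bounds $\frac{10}9$, $\frac87$ and $\frac43$ use just the first paragraph of the proof of Lemma 2, and the rest of that proof supplies sharpness.

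We have not treated the planted clique tree inequalities, which [6] mentions without proof outside its table. Nor do we address the conjecture in [6] that every facet-defining inequality of the graphical travelling salesman polyhedron has strength at most $\frac43$.
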